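# Higher-Order Diminishing Returns in Distributed Submodular Maximization: A Sharp Threshold at the Independence Number

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the greedy strategy for distributed submodular maximization over a partition matroid when the objective is $k$-alternating. This condition interpolates between monotone submodular functions ($k=2$) and coverage functions. If $k$ exceeds the independence number $\alpha$ of the acyclic information graph, we determine the worst-case ratio exactly: it is the ratio for coverage functions, either $1/\alpha$ or $1/(\alpha+1)$. If $2\le k\le\alpha$, there are graphs with independence number $\alpha$ on which the ratio is arbitrarily close to zero. The proof applies structural Ramsey theory to the dual of a worst-case linear program.**

## I. Introduction

In distributed submodular maximization, agents choose actions in sequence, and each sees only some of the earlier choices [1]. The performance of the greedy strategy then depends on the graph that records who sees whom. A natural measure of the missing information is the independence number $\alpha$, the size of the largest group in which no agent sees another.

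Downie, Gharesifard and Smith [2] showed that the worst objective for a given graph solves a linear program whose variables are the values of the objective. Their rows for monotonicity and submodularity fix the signs of its first and second differences, and their formulation leaves room for further rows. Coverage objectives, such as the disc example in [2], satisfy sign conditions on differences of every order. This suggests a question: how many orders must be added to the program before $\alpha$ alone controls its value?

Higher-order conditions go back to Choquet [3]; see also [4]. The third-order condition, called supermodularity of conditioning, was used by Corah and Michael [5] and in [6] to obtain guarantees that depend on pairwise overlaps between actions. The closest guarantee that depends only on the graph is due to Grimsman et al. [7]. It is expressed through the fractional independence number, which is unbounded even when $\alpha=2$.

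*Statement of Contributions:* We prove that for every $\alpha\ge2$ the answer is exactly $\alpha+1$. At this order, the worst-case ratio of every graph with independence number $\alpha$ equals its ratio for coverage functions. At order $\alpha$, no positive guarantee holds for all such graphs. For example, supermodularity of conditioning guarantees one third of the optimum when $\alpha=2$, for any number of agents, and guarantees no constant fraction when $\alpha=3$. We also bound the decay of the ratio with the number of agents; these bounds do not match. Finally, above the threshold, we identify exactly which added edges lower the worst-case ratio.

## II. Preliminaries

Write $[n]=\{1,\dots,n\}$. Let $X$ be a finite set and $f:2^X\to\mathbb R$, and put $f(x|S)=f(S\cup\{x\})-f(S)$. For disjoint $T,S\subseteq X$ with $T\ne\emptyset$, define
$$D_f(T|S)=-\sum_{R\subseteq T}(-1)^{|R|}f(S\cup R).$$

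**Definition II.1.** The function $f$ is *$k$-alternating* if $f(\emptyset)=0$ and $D_f(T|S)\ge0$ for all disjoint $T,S$ with $1\le|T|\le k$.

We always take $k\ge2$. The 2-alternating functions are the normalized, monotone, submodular functions. Sums and restrictions of $k$-alternating functions are $k$-alternating.

An *ordered graph* is a finite, nonempty, simple undirected graph with a linear order on its vertices. Isomorphisms preserve the order, and a *copy* of $A$ is an induced subgraph isomorphic to $A$. Let $\mathcal H_k$ be the class of ordered graphs with no clique on $k+1$ vertices.

**Theorem II.2** (Nešetřil and Rödl [8], [9])**.** *For all $A,B\in\mathcal H_k$ and $q\ge1$, there is $C\in\mathcal H_k$ with the following property. Whenever the copies of $A$ in $C$ are colored with $q$ colors, $C$ contains a copy of $B$ in which all copies of $A$ have the same color.*

## III. Linear Representation of Alternating Functions

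Each condition in Definition II.1 is linear in the table of values of $f$. A change of coordinates makes these rows easier to handle. Apply Möbius inversion to $W\mapsto f(X)-f(X\setminus W)$. Every normalized $f$ then has unique real *weights* $\mu(Z)$, indexed by the nonempty $Z\subseteq X$, such that
$$f(S)=\sum_{Z:\,Z\cap S\ne\emptyset}\mu(Z).$$
Inclusion–exclusion gives
$$D_f(T|S)=\sum_{Z:\,T\subseteq Z\subseteq X\setminus S}\mu(Z).\tag{1}$$

The *coverage functions* are those with $\mu\ge0$. Here $\mu(Z)$ is the value of the region covered by the elements of $Z$ and no others. By (1), coverage functions are $k$-alternating for all $k$. A general $k$-alternating function may have negative weights, provided the sums (1) with $1\le|T|\le k$ are nonnegative.

## IV. Distributed Submodular Maximization

### A. Problem Definition

An *information graph* $\mathcal G$ has vertex set $V=[n]$, and each of its edges $(j,i)$ has $j<i$. Let $\mathcal N(i)$ be the set of in-neighbors of $i$. The agents have disjoint, finite, nonempty action sets $X_i$, and the objective $f$ is defined on their union. A *greedy solution* is a set $\{x_1,\dots,x_n\}$ with
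$$x_i\in\arg\max_{x\in X_i}f\big(x\,\big|\,\{x_j:j\in\mathcal N(i)\}\big).$$
An optimal solution $OPT$ maximizes $f$ subject to taking one action from each $X_i$.

Let $\gamma_k(\mathcal G)$ be the infimum of $f(\{x_1,\dots,x_n\})/f(OPT)$ over all action sets, all $k$-alternating $f$ with $f(OPT)>0$, and all greedy solutions. Define $\gamma_{\rm cov}(\mathcal G)$ in the same way using coverage functions. Then
$$\gamma_2(\mathcal G)\le\gamma_3(\mathcal G)\le\dots\le\gamma_{\rm cov}(\mathcal G),$$
and $\gamma_2$ is the ratio computed in [2].

Two agents are *adjacent* if an edge joins them in either direction, and $\alpha(\mathcal G)$ is the largest size of a set of pairwise nonadjacent agents. An agent is *observed* if it has an outgoing edge. Put $s(\mathcal G)=1$ if some maximum independent set contains an observed agent, and $s(\mathcal G)=0$ otherwise. The case $s=1$ is the *sibling property* of [7].

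### B. Known Guarantees

Grimsman et al. [7] prove that $\gamma_2\ge1/(\alpha^*+1)$, where $\alpha^*$ is the fractional independence number. They also state the upper bound $1/\alpha^*$, which we do not use.

That $\alpha$ does not control $\gamma_2$ follows from earlier work on matrix rank. Codenotti, Pudlák and Resta [10] constructed $n\times n$ matrices of rank $O(n^{3/4})$ with nonzero diagonal, whose off-diagonal support lies in a triangle-free graph; see also [11]. Take the complement of that graph as $\mathcal G$, so that $\alpha(\mathcal G)\le2$. The rank function of the columns has $f(i|\mathcal N(i))=1$ for every $i$, and Lemma IV.1 below gives $\gamma_2(\mathcal G)=O(n^{-1/4})$. This argument stops at order two, since the rank function of three pairwise independent vectors in a plane is not 3-alternating.

### C. The Dual Program

For a set function $f$ on $V$, put
$$\Sigma_{\mathcal G}(f)=\sum_{i\in V}f(i|\mathcal N(i)).$$
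Let $\beta_k(\mathcal G)$ be the least $c\ge 0$ such that $\Sigma_{\mathcal G}(f)\le cf(V)$ for all $k$-alternating $f$ on $V$. Clearly $\beta_k(\mathcal G)\le n$. Both directions of the next lemma adapt arguments from [7].

**Lemma IV.1.** $\beta_k(\mathcal G)\le1/\gamma_k(\mathcal G)\le\beta_k(\mathcal G)+1$.

*Proof.* Given a $k$-alternating $f$ on $V$, let $X_i=\{i,o_i\}$ and use the objective
$$S\mapsto f(S\cap V)+\sum_{i:\,o_i\in S}f(i|\mathcal N(i)).$$
It is $k$-alternating, $V$ is a greedy solution, and $\{o_1,\dots,o_n\}$ has value $\Sigma_{\mathcal G}(f)$. This proves the first inequality.

Now take any instance, with greedy actions $x_i$ and optimal actions $o_i$. Write $x_S=\{x_i:i\in S\}$ and $\bar f(S)=f(x_S)$, and let $U$ be the set of observed agents. Since $\mathcal N(i)\subseteq U$, submodularity and the greedy rule give
$$f(OPT)\le f(x_U)+\sum_i f(o_i|x_{\mathcal N(i)})\le\bar f(U)+\Sigma_{\mathcal G}(\bar f).\tag{2}$$
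The right side is at most $(1+\beta_k(\mathcal G))\bar f(V)$. ■

In terms of weights, $f(V)=\sum_Z\mu(Z)$ and $\Sigma_{\mathcal G}(f)=\sum_Z\mu(Z)Y(Z)$, where $Y(Z)$ counts the $i\in Z$ with $Z\cap\mathcal N(i)=\emptyset$.

Suppose that $\beta_k(\mathcal G)\le c$. By Farkas' lemma, $c-Y$ is a nonnegative combination of the rows (1) with $1\le|T|\le k$. Also, $Y$ is the sum of the rows indexed by $(\{i\},\mathcal N(i))$. Hence there are multipliers $w(T,S)\ge0$, for disjoint $T,S$ with $1\le|T|\le k$, such that
$$\sum_{T,S:\;T\subseteq Z\subseteq V\setminus S}w(T,S)=c\quad(\emptyset\ne Z\subseteq V),\qquad w(\{i\},\mathcal N(i))\ge1\quad(i\in V).\tag{3}$$

## V. Worst-Case Functions of Higher Order

### A. Main Result

**Theorem V.1.** *Let $k\ge2$.*

*(a) Every information graph with $\alpha(\mathcal G)<k$ satisfies*
$$\gamma_k(\mathcal G)=\gamma_{\rm cov}(\mathcal G)=\frac1{\alpha(\mathcal G)+s(\mathcal G)}.$$

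*(b) For every integer $a\ge k$ and every $\varepsilon>0$, there is an information graph with $\alpha(\mathcal G)=a$ and $\gamma_k(\mathcal G)<\varepsilon$.*

Each part rests on one lemma. The first trades one order of alternation for one unit of independence number. It parallels the conditioning argument for the Sherali–Adams relaxations of the stable set problem [12]. For $v\in V$, let $\mathcal G_v$ be the subgraph induced by the agents $i>v$ with $v\notin\mathcal N(i)$. Note that $\alpha(\mathcal G_v)\le\alpha(\mathcal G)-1$.

**Lemma V.2.** *Let $k\ge3$ and let $f$ be $k$-alternating on $V$. Then $f=\sum_{v\in V}f_v$, where $f_v$ is $(k-1)$-alternating, does not depend on the agents before $v$, and satisfies*
$$\Sigma_{\mathcal G}(f_v)\le f_v(V)+\Sigma_{\mathcal G_v}(f_v).$$
*In particular, $\beta_k(\mathcal G)\le1+\max_v\beta_{k-1}(\mathcal G_v)$.*

For the second lemma we pass to complements. An ordered graph $H$ defines an information graph in which $i$ observes exactly its earlier *non*-neighbors in $H$. The members of $\mathcal H_k$ give the information graphs with $\alpha\le k$. Call a vertex *blind* in $H$ if it is adjacent in $H$ to every earlier vertex.

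**Lemma V.3.** *Suppose that $\beta_k(\mathcal G)\le c$ whenever $\alpha(\mathcal G)\le k$. Then there are numbers $\phi(T,H)\ge0$, defined for $H\in\mathcal H_k$ and $T\subseteq V(H)$ with $1\le|T|\le k$, that are invariant under isomorphism and have the following properties:*

*(i) $\sum_T\phi(T,H)=c$;*

*(ii) if $H'$ is an induced subgraph of $H$ containing $T$, then $\phi(T,H')\ge\phi(T,H)$;*

*(iii) if $i$ is blind in an induced subgraph $H'$ but not in $H$, then $\phi(\{i\},H')\ge\phi(\{i\},H)+1$;*

*(iv) if $H,\tilde H\in\mathcal H_k$ have the same ordered vertex set and agree on all pairs that meet $T$, then $\phi(T,H)=\phi(T,\tilde H)$.*

In words, a uniform guarantee would have a dual certificate in which each term sees only the edges at $k$ or fewer vertices. Property (iv) is an instance of the principle that invariance forces exchangeability, studied in [13], [14]. We prove it directly by a standard Hilbert space argument, of the kind used for invariant measures in [15].

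### B. Proofs

*Proof of Lemma V.2.* Let $f_v$ have weight $\mu(Z)$ when $\min Z=v$, and weight zero otherwise. Then $f=\sum_vf_v$, and $f_v$ does not depend on $[v-1]$. By (1), $D_{f_v}(T|S)$ is either zero or $D_f(T\cup\{v\}\,|\,S\cup[v-1])$. Thus $f_v$ is $(k-1)$-alternating, and in particular monotone and submodular.

The term $f_v(i|\mathcal N(i))$ vanishes if $i<v$ or $v\in\mathcal N(i)$. For $i=v$ it is at most $f_v(V)$. The remaining agents form $\mathcal G_v$, and restricting their in-neighborhoods to $\mathcal G_v$ can only increase their terms. Summing over $v$ gives the last claim. ■

*Proof of Lemma V.3.*

*Step 1: One graph.* Fix $C\in\mathcal H_k$ and take multipliers (3) for its information graph. For $T\subseteq Z\subseteq V(C)$, put
$$\phi_C(T,Z)=\sum_{S:\,S\cap Z=\emptyset}w(T,S).$$
These numbers satisfy (i) and (ii) on the induced subgraphs of $C$, so they lie in $[0,c]$. They also satisfy (iii), because $w(\{i\},\mathcal N(i))$ appears in $\phi_C(\{i\},Z)$ exactly when $i$ is blind in $C[Z]$.

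We need one more property. For $T\subseteq Z_0$, the matrix
$$\big(\phi_C(T,Z_0\cup\{u,v\})\big)_{u,v\notin Z_0}\tag{4}$$
is positive semidefinite. Indeed, its $(u,v)$ entry is $\sum_{S\cap Z_0=\emptyset}w(T,S)\mathbf 1[u\notin S]\mathbf 1[v\notin S]$.

*Step 2: Invariance.* Fix $m\ge1$. Let $B\in\mathcal H_k$ be a disjoint union containing a copy of every member of $\mathcal H_k$ with at most $m$ vertices.

For $C\in\mathcal H_k$, color each nonempty $Z\subseteq V(C)$ of size at most $m$ by the list $(\lfloor m\phi_C(T,Z)\rfloor)_T$. In this list, $T$ is indexed by the positions of its elements in $Z$. The number of colors is bounded in terms of $m$ and $c$ alone.

Apply Theorem II.2 successively, once for each isomorphism type with at most $m$ vertices. This gives $C$ and a copy of $B$ in $C$ within which isomorphic subsets of size at most $m$ have equal colors. For $|V(H)|\le m$, let $\phi_m(T,H)$ be the common value of $\lfloor m\phi_C\rfloor/m$ on the copies of $(T,H)$ there.

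There are countably many isomorphism types of pairs $(T,H)$, so a subsequence of $(\phi_m)$ converges pointwise to some $\phi$. Fix $H$ and let $m\ge|V(H)|$. The values of $\phi_m$ on all induced subgraphs of $H$ are within $1/m$ of the values of $\phi_C$ inside a single copy of $H$. Therefore (i), (ii), (iii) and the positive semidefiniteness of (4) pass to $\phi$.

*Step 3: Proof of (iv).* Deleting all edges disjoint from $T$ turns $H$ and $\tilde H$ into the same graph. It therefore suffices to show that $\phi(T,H)=\phi(T,H-uv)$ for one such edge $uv$.

Let $Z_0=V(H)\setminus\{u,v\}$. Replace $u$ by consecutive, pairwise nonadjacent vertices $u_1,\dots,u_{2t}$, each with the same neighbors in $Z_0$ as $u$. Join $u_j$ to $v$ exactly when $j\le t$. The new graph lies in $\mathcal H_k$.

Its matrix (4) for $\phi$ is the Gram matrix of vectors $e_1,\dots,e_{2t}$ and $e$, corresponding to $u_1,\dots,u_{2t}$ and $v$. By invariance,
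$$\langle e_j,e\rangle=\begin{cases}\phi(T,H),&j\le t,\\ \phi(T,H-uv),&j>t.\end{cases}$$
Invariance also gives $\rho,\rho'\in[0,c]$ with $\|e_j\|^2=\rho$ and $\langle e_j,e_{j'}\rangle=\rho'$ for all $j\ne j'$. The vector
$$d=\frac1t\Big(\sum_{j\le t}e_j-\sum_{j>t}e_j\Big)$$
thus has $\|d\|^2=2(\rho-\rho')/t\le2c/t$. Since $\|e\|^2\le c$,
$$|\phi(T,H)-\phi(T,H-uv)|=|\langle d,e\rangle|\le c\sqrt{2/t}.$$
Letting $t\to\infty$ completes the proof. ■

*Proof of Theorem V.1(a).* Write $\alpha$ and $s$ for the parameters of $\mathcal G$, and $U$ for its set of observed agents. We claim that if $\alpha<k$, every $k$-alternating $f$ on $V$ satisfies
$$\Sigma_{\mathcal G}(f)\le\alpha f(V),\tag{5}$$
$$f(U)+\Sigma_{\mathcal G}(f)\le\alpha f(V)\quad\text{if }s=0.\tag{6}$$
We use induction on $\alpha$, the graph with no agents being trivial. If $\alpha=1$, the graph is complete and $\Sigma_{\mathcal G}(f)$ telescopes to $f(V)$. In this case $s=0$ forces $U=\emptyset$.

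Let $\alpha\ge2$, so that $k\ge3$. It suffices to prove the claims for each $f_v$ of Lemma V.2. The induction hypothesis applies to $\mathcal G_v$ and $f_v$, since $\alpha(\mathcal G_v)\le\alpha-1<k-1$. This gives (5). It also gives (6) when $\alpha(\mathcal G_v)\le\alpha-2$, because $f_v(U)\le f_v(V)$.

It remains to treat $s=0$ and $\alpha(\mathcal G_v)=\alpha-1$. Adding $v$ to any maximum independent set of $\mathcal G_v$ gives one of $\mathcal G$. Hence $v$ is unobserved and $s(\mathcal G_v)=0$. It follows that $\mathcal G_v$ contains all agents after $v$, and that its set of observed agents is $U_v=U\setminus[v-1]$. Thus $f_v(U)=f_v(U_v)$, and (6) for $\mathcal G_v$ gives (6) for $\mathcal G$.

Combining (2), (5) and (6), we obtain $\gamma_k(\mathcal G)\ge1/(\alpha+s)$.

The matching coverage instance is essentially that of [7, Corollary 1]. Take a maximum independent set $I$, containing an observed agent if $s=1$. All points have unit value. Each agent in $I$ can cover either a common point $z$ or a private point. Every other agent has an action that covers nothing. If $s=1$, one agent that observes a member of $I$ can alternatively cover $z$.

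There is a greedy solution in which all of $I$ covers $z$ and the other agents cover nothing. Its value is $1$, while the optimum is $\alpha+s$. Hence $\gamma_{\rm cov}(\mathcal G)\le1/(\alpha+s)$. ■

*Proof of Theorem V.1(b).* Adding an isolated agent raises $\alpha$ by one and does not lower $\beta_k$. By Lemma IV.1, it therefore suffices to show that $\beta_k$ is unbounded on graphs with $\alpha\le k$. Suppose instead that it is bounded by $c$, and take $\phi$ from Lemma V.3. Fix an integer $m>kc$.

*Step 1: An alphabet.* We construct a $(k-1)$-colorable graph $P$, with its vertices partitioned into equal classes $B_1,\dots,B_m$, that has the following extension property.

> Whenever $L'\subseteq L\subseteq V(P)$, $|L|\le k-1$ and $|L'|\le k-2$, every class $B_j$ contains a vertex whose set of neighbors in $L$ is exactly $L'$.

Take the vertex set $[k-1]\times[m]\times[t]$, with classes given by the second coordinate. Join vertices with different first coordinates independently with probability $1/2$.

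Given $L',L,j$, some value of the first coordinate does not occur in $L'$. At least $t-k$ vertices of $B_j\setminus L$ have that value, and each is suitable independently with probability at least $2^{-k}$. The number of triples $(L',L,j)$ is polynomial in $t$, so a union bound gives $P$ for large $t$. Fix such a $P$, and let $p=|V(P)|\ge2$.

Form $P_j$ by adding a vertex $\star$ adjacent to exactly the vertices of $P$ outside $B_j$. Consider a word $x$ whose entries are vertices of $P_j$, called letters, or blanks. It defines an ordered graph $H_j(x)$ on its nonblank positions, in which two positions are adjacent when their letters are adjacent in $P_j$. Positions with equal letters are nonadjacent. Since $P_j$ is $k$-colorable, $H_j(x)\in\mathcal H_k$ whenever it is nonempty.

*Step 2: A random test.* Let $\ell\ge2$. Choose $J\in[m]$ and $i\in[\ell]$ uniformly and independently. Let $x$ be a word of length $\ell$ with $x_i=\star$ and with independent uniform letters from $V(P)$ elsewhere. Put $H=H_J(x)$, and let $Q$ be the set of positions with letters in $B_J$.

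Let $\mathcal E$ be the event that $Q$ contains a position before $i$. Then
$$\Pr(\mathcal E)=1-\frac1\ell\sum_{r=0}^{\ell-1}\Big(1-\frac1m\Big)^r\ge1-\frac m\ell.$$
The vertex $i$ is always blind in $H-Q$, and on $\mathcal E$ it is not blind in $H$. Properties (i)–(iii) give
$$c=\sum_{T\cap Q=\emptyset}\phi(T,H-Q)\ge\mathbf 1_{\mathcal E}+\sum_{T\cap Q=\emptyset}\phi(T,H).$$
Applying (i) to $H$, we get
$$\mathbf 1_{\mathcal E}\le\sum_{T\cap Q\ne\emptyset}\phi(T,H).\tag{7}$$
We bound the expectation of the right side in two parts.

*Step 3: Terms with $i\notin T$.* By (ii), $\phi(T,H)\le\phi(T,H-i)$. The graph $H-i$ does not depend on $J$. Given $x$, a fixed $T$ meets $Q$ for at most $k$ values of $J$. By (i), these terms contribute at most $kc/m$ in expectation.

*Step 4: Terms with $i\in T$.* Condition on $J=j$. We compare $x$ with a word in which $\star$ is common. Let $y$ have $\ell$ independent entries, each equal to any given vertex of $P_j$ with probability $1/(2p)$, and blank otherwise.

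Call $(T,\lambda)$ *admissible* if $T\subseteq[\ell]$, $|T|\le k$, and $\lambda:T\to V(P_j)$ takes the value $\star$ exactly once and a value in $B_j$ at least once. The terms to be bounded correspond to the admissible pairs with $x|_T=\lambda$. For every admissible pair,
$$\Pr(x|_T=\lambda)=\frac{p^{1-|T|}}{\ell}\le\frac{2^kp}{\ell}\Pr(y|_T=\lambda).\tag{8}$$
We claim that also
$$\mathbb E\big[\phi(T,H_j(x))\,\big|\,x|_T=\lambda\big]\le\mathbb E\big[\phi(T,H_j(y))\,\big|\,y|_T=\lambda\big].\tag{9}$$

Let $L=\lambda(T)\setminus\{\star\}$ and $L'=L\setminus B_j$. Admissibility gives $|L|\le k-1$ and $|L'|\le k-2$. The extension property supplies $b\in B_j$ whose set of neighbors in $L$ is $L'$. Neither $b$ nor $\star$ is adjacent to $\star$. Hence $b$ and $\star$ have the same neighbors in $\lambda(T)$.

Start from $y$ conditioned on $y|_T=\lambda$, and replace every $\star$ outside $T$ by $b$. This changes no pair that meets $T$, so by (iv) it preserves $\phi(T,\cdot)$. Next fill each blank independently with a uniform letter from $V(P)\setminus\{b\}$. By (ii), this does not increase $\phi(T,\cdot)$.

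A blank had probability $(p-1)/(2p)$, so the letters outside $T$ are now independent and uniform on $V(P)$. This is the law of $x$ given $x|_T=\lambda$, which proves (9).

Multiply (8) by (9) and sum over the admissible pairs. By (i) for $H_j(y)$, the terms with $i\in T$ contribute at most $2^kpc/\ell$ in expectation.

Taking expectations in (7) now yields
$$1-\frac m\ell\le\frac{kc}m+\frac{2^kpc}{\ell}.$$
Neither $m$ nor $p$ depends on $\ell$. Letting $\ell\to\infty$ gives $m\le kc$, a contradiction. ■

## VI. Worst-Case Studies

### A. Dependence on the Number of Agents

The proof of Theorem V.1(b) gives no useful bound on the size of the graph. We next show that each added order improves the guarantee by a power of $n$, and that the loss can be polynomial once the independence number reaches $2k$.

**Theorem VI.1.** *Fix integers $2\le k\le a$.*

*(a) Every information graph with $n$ agents and $\alpha(\mathcal G)\le a$ satisfies*
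$$\gamma_k(\mathcal G)\ge2^{-a}\,n^{-1+(k-1)/a}.$$

*(b) If $a\ge2k$, then for all large $n$ some such graph satisfies*
$$\gamma_k(\mathcal G)=O\big(n^{-1+2k/(a+1)}\log^kn\big).$$

Part (b) uses an explicit objective.

**Lemma VI.2.** *Let $r\ge1$. Suppose that every agent is adjacent to at least $r+k$ others, and that no two disjoint sets of $r$ agents are completely joined to each other. Then*
$$\gamma_k(\mathcal G)\le\frac{2^kkr}{n}\binom{r+2k}{k-1}.$$

*Proof.* Write $\nabla_Tg(S)=\sum_{R\subseteq T}(-1)^{|R|}g(S\cup R)$ for disjoint $T,S$ with $1\le|T|\le k$. Let $A_i$ be the set of agents adjacent to $i$, and let $h(S)=|\{i:S\subseteq A_i\}|$. By assumption, $h(S)<r$ when $|S|\ge r$. Moreover,
$$\nabla_Th(S)=|\{i:S\subseteq A_i,\ T\cap A_i=\emptyset\}|\ge0.$$

Let $\psi_t(S)$ be the coefficient of $z^{t-|S|}$ in the power series $(1-z)^{-k}$, taken to be zero if $|S|>t$. Then $\nabla_T\psi_t(S)$ is the same coefficient in $(1-z)^{|T|-k}$. It is nonnegative, and it equals $1$ when $|S|=t$. Put
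$$g(S)=h(S)\,\mathbf 1[|S|\ge r+k]+2^kr\sum_{t=r}^{r+k-1}\psi_t(S).$$

Applying $\nabla_T$ to the first summand gives zero if $|S|<r$, and a nonnegative number if $|S|\ge r+k$. In between it gives at least $-2^kr$, which the term $t=|S|$ offsets. Hence $f=g(\emptyset)-g$ is $k$-alternating.

For every $i$, we have $f(i|\mathcal N(i))\ge f(i|A_i)\ge\nabla_{\{i\}}h(A_i)\ge1$. Also $f(V)\le g(\emptyset)\le2^kkr\binom{r+2k}{k-1}$. Lemma IV.1 completes the proof. ■

*Proof of Theorem VI.1.* For (a), put $K_a=2^a-1$ and $\eta=1-(k-1)/a$. By Lemma IV.1, it suffices to show that $\beta_k(\mathcal G)\le K_an^\eta$. We prove this for $2\le k\le a+1$ by induction on $a$. The case $k=a+1$, which includes $a=1$, follows from (5).

Let $k\le a$ and $d=n^{(a-1)/a}$. By monotonicity and submodularity, $\beta_k$ is subadditive over partitions into induced subgraphs. While some remaining agent has more than $d$ remaining non-neighbors, remove the set $W$ of those non-neighbors. It has independence number at most $a-1$, so
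$$\beta_k(\mathcal G[W])\le K_{a-1}|W|^{1-\frac{k-1}{a-1}}\le K_{a-1}|W|\,n^{-\frac{k-1}{a}}.$$
The removed sets contribute at most $K_{a-1}n^\eta$ in total.

In the remainder, every agent has at most $d$ non-neighbors. If $k=2$, it splits into at most $d+1=n^\eta+1$ cliques, each contributing at most $1$. If $k\ge3$, Lemma V.2 and induction bound its contribution by
$$1+K_{a-1}d^{\,1-\frac{k-2}{a-1}}=1+K_{a-1}n^\eta.$$
In both cases the total is at most $(2K_{a-1}+1)n^\eta=K_an^\eta$.

For (b), take a random graph on $2n$ vertices with edge probability $\theta=n^{-2/(a+1)}$, and let $r=\lceil3\theta^{-1}\ln(2n)\rceil$. The expected number of cliques on $a+1$ vertices is at most $2^{a+1}n/(a+1)!<n/2$, because $a\ge4$. The probability that some two disjoint $r$-sets have no edge between them is at most $(2n)^{2r}e^{-\theta r^2}=o(1)$. With probability $1-o(1)$, all degrees are $o(n)$.

Choose an outcome with at most $n$ such cliques, no such pair of sets, and all degrees $o(n)$. Delete $n$ vertices, including one from each of these cliques. The complement of the remaining graph, in any order, has $\alpha\le a$ and satisfies the hypotheses of Lemma VI.2. Hence $\gamma_k=O(r^k/n)$. ■

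**Corollary VI.3.** *Include each edge $(j,i)$, $j<i$, independently with probability $1/2$, and fix $\delta>0$. With probability tending to one,*
$$\gamma_k(\mathcal G)=\begin{cases}n^{-1+o(1)}&\text{if }2\le k=o(\log n),\\[2pt] \dfrac{1+o(1)}{2\log_2n}&\text{if }k\ge(2+\delta)\log_2n.\end{cases}$$

*Proof.* The union bound above, together with concentration of the degrees, shows that Lemma VI.2 applies with $r=\lceil3\log_2n\rceil$. For $k=o(\log n)$ its bound is $n^{-1+o(1)}$, and $\gamma_k\ge1/(n+1)$ always holds. The second case follows from Theorem V.1(a) and the classical estimate $\alpha=(2+o(1))\log_2n$ [16]. ■

### B. When Information Hurts

The computations in [2] revealed that an added edge can lower the worst-case ratio. Above the threshold, these edges can be listed.

**Corollary VI.4.** *Let $\alpha=\alpha(\mathcal G)<k$, and obtain $\mathcal G'$ by adding an edge $(u,v)$ with $u<v$. Then $\gamma_k(\mathcal G')<\gamma_k(\mathcal G)$ if and only if $s(\mathcal G)=0$, $u$ is unobserved in $\mathcal G$, and $v$ is observed in $\mathcal G$. In that case the ratio falls from $1/\alpha$ to $1/(\alpha+1)$.*

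*Proof.* Adding an edge cannot increase the independence number. By Theorem V.1(a), the ratio falls exactly when that number is unchanged and $s$ changes from $0$ to $1$.

Suppose that $s(\mathcal G)=0$. The set $I$ of unobserved agents is independent and contains every maximum independent set, so it is the only one. The independence number is unchanged exactly when $u$ and $v$ are not both in $I$. In that case, $s(\mathcal G')=1$ exactly when $u\in I$. ■

For example, take four agents with edges $(2,3)$ and $(2,4)$, and add $(1,2)$. The ratio for coverage functions falls from $1/3$ to $1/4$. These are the two values found numerically in [2] for general submodular functions.

## VII. Conclusions

For $\alpha\ge2$, the greedy strategy has a positive guarantee over all information graphs with independence number $\alpha$ and all $k$-alternating objectives if and only if $k>\alpha$. In that range, further orders of alternation do not change the worst-case ratio of any such graph. Two quantitative questions remain open. The exponents in Theorem VI.1 do not match, and for $3\le k\le\alpha<2k$ we do not know whether the ratio can decay polynomially in the number of agents.
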